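# Root-n Inference for Analytic Network Regressions at Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study assumption-lean regression on network-linked data when the estimating equation is nonlinear in the network covariates. The network is drawn from an arbitrary bounded sparse graphon with average degree $\lambda_n$, and the target is defined by the noiseless covariates. We construct a bias-corrected estimator that is root-$n$ consistent and asymptotically normal once $\lambda_n$ exceeds a constant multiple of $\log n$. It applies to well-identified parameters whose score is square integrable and is produced by a fixed number of rounds of analytic message passing. The same degree suffices for analytic generalized linear models on spectral embeddings, given an eigengap and bounded conventional covariates.

Neither the logarithm nor analyticity can be removed in general. Consider the mean of a continuous function $f$ of the normalized degree, at a known average degree $\kappa\log n$. In the worst case over bounded graphons, the optimal rate exponent is $\min\{1/2,\,2\varsigma\sqrt\kappa\}$, where $\varsigma$ is the half-width of the largest strip to which $f(\omega^2)$ extends holomorphically. This gives an explicit root-$n$ threshold for possibly misspecified logistic regression on degree. The threshold disappears when the logistic model is correct.

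## 1 Introduction

Regressions on network-linked data use covariates such as a node's degree, the average attribute of its neighbors, or its position in a spectral embedding. In a sparse network these covariates are noisy. If the average degree is $\lambda_n$, substituting them into a nonlinear estimating equation typically creates a bias of order $1/\lambda_n$. This is negligible for root-$n$ inference only when $\lambda_n\gg n^{1/2}$, a condition that few large social networks meet.

Li, Chakraborty and Lunde (2025) developed an assumption-lean theory of linear regression in this setting. For acyclic subgraph counts, least squares involves only polynomials in the adjacency matrix, and their bias correction works whenever $\lambda_n\to\infty$. Beyond polynomials the guarantees are much weaker. Spectral embeddings require a degree above $n^{1/2}$. Neighborhood averages are treated by down-sampling, at a rate slower than $\lambda_n^{1/4}$. Generalized linear models are left open.

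We ask how sparse the network can be before root-$n$ inference for such targets becomes impossible. The answer is logarithmic in $n$. When the covariate is the degree, the constant in front of the logarithm is determined by the complex singularities of the score. Table 1 summarizes the comparison.

**Table 1. Inference for targets defined by noiseless covariates, under the regularity conditions of the corresponding theorems.**

| Problem | Li, Chakraborty and Lunde (2025) | This paper |
|---|---|---|
| Linear regression on neighborhood averages | rate $o(\lambda_n^{1/4})$ | root-$n$ if $\lambda_n\ge K\log n$; this order is necessary |
| Spectral embeddings | linear regression, $\lambda_n\gg n^{1/2}\log^{2c}n$ | analytic generalized linear models, $\lambda_n\ge K\log n$ |
| General analytic message-passing scores | not treated | root-$n$ if $\lambda_n\ge K\log n$ |
| Logistic regression on degree | not treated | exact threshold and exponent, for known sparsity |

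### 1.1 Related Work

Several papers correct for network noise in linear regression. Cai (2026) gives bias corrections for degree and diffusion centrality, and conservative intervals for eigenvector centrality. Le and Li (2022) find a transition at degree $n^{1/2}$ for their procedure when it is based on adjacency eigenvectors. Xie and Zhang (2024) remove the second-order bias of eigenvectors. A correction of fixed order generally leaves a bias that is a power of $1/\lambda_n$, so it still requires polynomial degree.

Other work covers nonlinear statistics of sparse graphs. Keriven, Bietti and Vaiter (2020) bound the distance between a graph neural network and its graphon limit, with a term of order $\lambda_n^{-1/2}$. Li and Lunde (2026) prove central limit theorems for spatial autoregressions at nearly logarithmic degree. Their limits are centered at finite-sample means, and centering at latent targets needs further conditions. Their responses propagate along edges, which ours do not.

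Our estimator is an approximate corrected score in the sense of Stefanski (1989) and Nakamura (1990). Stefanski showed that singularities obstruct an exact correction for logistic regression with Gaussian measurement error. The idea of estimating a polynomial approximation without bias comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Our treatment of embeddings adapts the noisy power method of Hardt and Price (2014).

Our lower bounds combine duality with complex analysis, following Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019). The resulting exponent has an analog in deconvolution (Butucea and Comte, 2009).

### 1.2 Our Contribution and Organization

Section 2 defines the model and the targets. Section 3 shows that, at logarithmic degree, an analytic estimating equation can be evaluated as if the edge probabilities were observed, with error $o_P(n^{-1/2})$. This yields confidence intervals for message-passing covariates and a central limit theorem for spectral embeddings. No rank or smoothness condition is placed on the graphon. Section 4 gives the exact exponent for functions of the degree and derives lower bounds for regression. All proofs are in the Supplement.

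## 2 Problem Setup

### 2.1 Network-Linked Data

We use the model of Li, Chakraborty and Lunde (2025).

**Assumption 1 (Independent Triples and Sparse Graphon).** The variables $\tau_i=(V_i,\xi_i)$ are i.i.d., with $V_i=(Y_i,X_i)$ observed and $\xi_i$ latent and uniform on $[0,1]$. Given these, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho_nw(\xi_i,\xi_j)$. The graphon is symmetric, $0\le w\le C$, $\iint w=1$, and $C\rho_n\le1$.

Put $\lambda_n=n\rho_n$. Let $W$ be the matrix with entries $w(\xi_i,\xi_j)$ and zero diagonal. With $\tau'$ an independent copy of $\tau$, define
$$(\mathcal Wh)(\xi)=E\{w(\xi,\xi')h(\tau')\mid\xi\},\qquad \deg=\mathcal W1 .$$
For an array indexed by nodes, $\|x\|^2=n^{-1}\sum_i|x_i|^2$. Neighborhoods of real sets are taken in complex space, in the maximum norm. The letters $K$ and $c$ denote positive constants that may change between occurrences.

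### 2.2 Assumption-Lean Targets

Given real vector-valued functions $\phi_0,\dots,\phi_L$, define
$$h_0=\phi_0(V,\beta),\qquad m_\ell=\mathcal Wh_{\ell-1},\qquad h_\ell=\phi_\ell(V,m_\ell,\beta),\quad 1\le\ell\le L. \tag{1}$$
The inner layers build the covariates and the last layer is the score. The target $\beta^*$ is the root of $\Psi(\beta)=Eh_L$. No regression model is assumed to hold.

**Assumption 2 (Analyticity).** The depth $L$ is fixed and all vectors have dimension at most $d$. There are compact boxes $\mathcal B_\ell$ with nonempty interior, a compact set $\Theta$, a radius $r>0$ and an envelope $G$ with the following property. Each $\phi_\ell(v,\cdot,\cdot)$ extends holomorphically to the $r$-neighborhood of $\mathcal B_\ell\times\Theta$ (of $\Theta$ when $\ell=0$) and is bounded there by $G(v)$.

**Assumption 3 (Regular Target).** We have $EG(V)^2\le M$. For all $\beta\in\Theta$ and all $\xi$, the aggregate $m_\ell(\xi)$ lies in $\mathcal B_\ell$ at distance at least $r$ from its boundary. The vectors $\Psi$ and $\beta$ have the same dimension. The root $\beta^*$ lies in $\Theta$ at distance at least $r$ from its boundary, and $|\Psi(\beta)|\ge|\beta-\beta^*|/M$ on $\Theta$.

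A layer may pass earlier messages along as extra coordinates. The recursion therefore produces the following covariates:

- local frequencies of trees, which are polynomials in the aggregates;
- the neighborhood average $\mathcal WX/\mathcal W1$ and its $k$-hop iterates, when $\deg$ is bounded away from zero;
- outputs of graph neural networks with bounded inputs and analytic activations.

The score may be that of least squares, with fourth moments for $(Y,X)$. It may also be that of logistic or Poisson regression, with $X$ bounded and $EY^2<\infty$.

## 3 Main Results

### 3.1 A Bias Correction of Growing Order

For a polynomial $p$ and vectors $u_1,\dots,u_D$, define
$$p^\circ(u_1,\dots,u_D)=\Big[\prod_{k=1}^D(1+u_k\cdot\nabla)\,p\Big](0).$$
Equivalently, expand $p(u_1+\dots+u_D)$ and delete every monomial in which an index $k$ is repeated. For $p(m)=m^2$ this gives $\sum_{k\ne l}u_ku_l$, which is the removal of overlapping copies used by Li, Chakraborty and Lunde (2025). We apply it at order $\log n$.

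1. Let $p_{\ell,i}$ be the tensor Chebyshev series of $\phi_\ell(V_i,\cdot,\beta)$ on $\mathcal B_\ell$, truncated at degree $q=\lceil K_0\log n\rceil$ in each variable.
2. Give each edge an independent uniform color in $\{1,\dots,L\}$. Let $N_\ell(i)$ be the set of neighbors of $i$ in color $\ell$.
3. Set $\hat h_{0,i}=\phi_0(V_i,\beta)$ and compute
$$\hat h_{\ell,i}=p_{\ell,i}^\circ\Big(\frac{sL}{\lambda_n}\hat h_{\ell-1,j}:j\in N_\ell(i)\Big),\qquad \widehat\Psi(\beta,s)=\frac1n\sum_i\hat h_{L,i}.$$
4. Let $\hat\lambda_n$ be the observed average degree and put $\hat s=\lambda_n/\hat\lambda_n$. Let $\hat\beta$ minimize $|\widehat\Psi(\beta,\hat s)|$ over $\Theta$.

The unknown $\lambda_n$ cancels in step 4. If the observed average degree exceeds $n^{1/4}$, we first retain each edge with probability $2^{-k}$, where $k$ is the least integer with $2^{-k}\hat\lambda_n\le n^{1/4}$. Given the polynomials, one evaluation of $\widehat\Psi$ takes $O(\log^dn)$ arithmetic operations per node and per edge.

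### 3.2 Inference with Message-Passing Covariates

The noiseless counterpart of this procedure is
$$m_{\ell,i}=\frac sn\sum_jW_{ij}h_{\ell-1,j},\qquad h_{\ell,i}=\phi_\ell(V_i,m_{\ell,i},\beta),\qquad \Psi_n(\beta,s)=\frac1n\sum_ih_{L,i}. \tag{2}$$
Our first result holds for a fixed design and does not use exchangeability.

**Theorem 3.1 (Equivalence with the Noiseless Network).** *Fix $V_1,\dots,V_n$ and a symmetric matrix $W$ with zero diagonal and entries in $[0,C]$. Let the edges be independent with probabilities $\rho_nW_{ij}$. Suppose that Assumption 2 holds, that $n^{-1}\sum_iG(V_i)^2\le 2M$, and that $m_{\ell,i}\in\mathcal B_\ell$ whenever $s=1$ and $\beta\in\Theta$. For every sufficiently large $K_0$ there are $K,c>0$ such that, if $K\log n\le\lambda_n\le n^{1/3}$,*
$$\sup_{\beta\in\Theta,\ |s-1|\le c}\big|\widehat\Psi(\beta,s)-\Psi_n(\beta,s)\big|=O_P\big\{(n\lambda_n)^{-1/2}\big\}.$$
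*The constants and the stochastic bound depend only on $K_0,C,M,L,d,r$, the boxes and $\Theta$.*

To describe the limit of $\hat\beta$, evaluate (1) at $\beta^*$ and put $J_\ell=\partial_m\phi_\ell(V,m_\ell,\beta^*)$. Define
$$a_L=I,\qquad a_{\ell-1}=\mathcal W(a_\ell J_\ell),\qquad \Gamma=\sum_{\ell=0}^LE(a_\ell\,\partial_\beta\phi_\ell),\qquad b=\sum_{\ell=0}^{L-1}E(a_\ell h_\ell),$$
$$\chi(\tau)=\sum_{\ell=0}^La_\ell h_\ell-b\,\{2\deg(\xi)-1\},\qquad \Sigma=\Gamma^{-1}E(\chi\chi^{\mathsf T})\Gamma^{-\mathsf T}.$$

We estimate $\Sigma$ by evaluating these formulas at $\hat\beta$, with $A/\hat\lambda_n$ in place of $\mathcal W$ and averages in place of expectations. In this calculation we project each aggregate onto its box, and truncate the entries of $a_\ell$ at a fixed level exceeding $\sup|a_\ell|$. Call the result $\widehat\Sigma$.

**Theorem 3.2 (Asymptotic Normality at Logarithmic Degree).** *Under Assumptions 1–3, for every sufficiently large $K_0$ there is $K$ such that, if $\lambda_n\ge K\log n$,*
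$$n^{1/2}(\hat\beta-\beta^*)=-\Gamma^{-1}n^{-1/2}\sum_i\chi(\tau_i)+o_P(1).$$
*Thus $n^{1/2}(\hat\beta-\beta^*)\to N(0,\Sigma)$ in distribution. Moreover, $\widehat\Sigma\to\Sigma$ in probability. The expansion is uniform over families of laws that share the constants in the assumptions and have $G(V)^2$ uniformly integrable.*

Wald intervals are therefore valid for every contrast with positive asymptotic variance. The influence function is that of the noiseless equation (2). Edge noise, coloring and the correction have no first-order cost.

### 3.3 Inference with Spectral Embeddings

Let $|\nu_1|\ge|\nu_2|\ge\cdots$ be the eigenvalues of $\mathcal W$, with orthonormal eigenfunctions $e_k$. Put $Z=(e_1(\xi),\dots,e_d(\xi))$, and let $\beta^*=(\beta_X^*,\beta_Z^*)$ solve $E\psi(V,Z,\beta)=0$, where
$$\psi(V,z,\beta)=(X,z)\,\{Y-g(\beta_X^{\mathsf T}X+\beta_Z^{\mathsf T}z)\}.$$

Split the edges at random into four equal parts, after the same preliminary thinning.

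1. Let $H_0$ hold the $d$ adjacency eigenvectors of the first part whose eigenvalues are largest in modulus.
2. Split the second part into $T_1=\lceil K_1\log n\rceil$ graphs and the third into $T_2=\lceil\log^{1/2}n\rceil$ graphs. Multiply $H_0$ by these adjacency matrices in turn. Let $H$ be a basis of the resulting column space with $H^{\mathsf T}H=nI$.
3. Apply Section 3.1 to the fourth part, with $L=1$, messages $H_i$ and score $\psi$. Call the estimator $(\hat\beta_X,\hat\beta_H)$.

**Theorem 3.3 (Generalized Linear Models on Spectral Embeddings).** *Suppose that Assumption 1 holds, $|\nu_d|>|\nu_{d+1}|$, $X$ is bounded and $EY^2<\infty$. Let $g$ be real analytic on $\mathbb R$ with $g'>0$. Suppose that $(X,Z)$ has an invertible second moment matrix and that $\beta^*$ exists. Take the box, $\Theta$, $K_0$ and $K_1$ fixed and sufficiently large.*

*Then there is $K$ such that, if $\lambda_n\ge K\log n$, there are random invertible matrices $M_n$ for which*
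$$n^{1/2}\big\{(\hat\beta_X,M_n\hat\beta_H)-\beta^*\big\}$$
*converges to a centered normal law. If $w$ has rank $d$, this is the limit law of the infeasible fit that observes $Z_1,\dots,Z_n$.*

The matrix $M_n$ reflects the choice of basis for the embedding. It does not affect the coefficients of $X$.

## 4 Sharp Sparsity Thresholds

In this section $\lambda_n=\kappa\log n$ with $\kappa>0$ known. An exponent $a\in(0,1/2]$ is *attainable* for a target $\theta$ over a class of laws if there are estimators and a constant $K$ such that, for all large $n$,
$$\sup\operatorname{pr}\big(|\hat\theta-\theta|>Kn^{-a}\big)\le1/4,$$
where the supremum is over the class. Impossibility statements extend to sparser networks, which can be simulated by deleting edges.

The squares of the points in the strip $|\operatorname{Im}\omega|<\eta$ form the parabolic region
$$\Omega_\eta=\{\zeta\in\mathbb C:|\zeta|-\operatorname{Re}\zeta<2\eta^2\}.$$
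For continuous $f:[0,\infty)\to\mathbb R$, let $\varsigma(f)\in[0,\infty]$ be the supremum of those $\eta$ for which $f$ extends holomorphically to $\Omega_\eta$. Set $\varsigma(f)=0$ if there is no such $\eta$.

**Theorem 4.1 (Exact Exponent).** *Let $f$ be continuous, and consider $\theta=Ef\{\deg(\xi)\}$ over the laws in Assumption 1 with bound $C$. Let $0<a\le1/2$.*

*(a) If $a<2\varsigma(f)\sqrt\kappa$, then $a$ is attainable for every $C$.*

*(b) If $a>2\varsigma(f)\sqrt\kappa$, there is a $C$ for which $a$ is not attainable.*

*(c) If $f$ fails to be real analytic at some point of $(0,\infty)$, there is a $C$ for which no exponent is attainable at any $\kappa$.*

In particular, the root-$n$ threshold is
$$\lambda_n=\frac{\log n}{16\,\varsigma(f)^2}.$$
Part (c) shows that Assumption 2 cannot be weakened to infinite differentiability.

Next consider the logistic regression of a binary $Y$ on $(1,Z)$, where $Z=\deg(\xi)$. Fix $\beta_0=(\alpha,\gamma)$ with $\gamma\ne0$. Let $\mathcal P(C,\delta)$ consist of the laws with $w\le C$ and $\operatorname{var}Z\ge1/C$ whose population maximum likelihood coefficient $\beta^*$ lies within $\delta$ of $\beta_0$. Put
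$$\kappa^*=\frac{|\gamma|}{8\{(\alpha^2+\pi^2)^{1/2}+\alpha\operatorname{sgn}\gamma\}}.$$

**Corollary 4.2 (The Cost of Misspecification).** *Let $0<a\le1/2$.*

*(a) If $a<\frac12(\kappa/\kappa^*)^{1/2}$, there is $\delta>0$ such that $a$ is attainable for $\beta^*$ over $\mathcal P(C,\delta)$ for every $C$.*

*(b) If $a>\frac12(\kappa/\kappa^*)^{1/2}$, there is $C$ such that $a$ is not attainable over $\mathcal P(C,\delta)$ for any $\delta>0$.*

*(c) Over the laws in $\mathcal P(C,\delta)$ for which the logistic model is correct, $a=1/2$ is attainable at every $\kappa>0$.*

Part (c) uses a reweighted score of the kind known in measurement error models (Huang and Wang, 2001). Under misspecification, reweighting changes the target. The threshold $\kappa^*\log n$ is therefore a cost of assumption-lean inference itself.

**Corollary 4.3 (Neighborhood Averages).** *Consider the least squares coefficient of $Y$ on $(1,Z)$, where $Z=\mathcal WX/\mathcal W1$. Take the class of laws with binary $X$ and $Y$, $w\le C$, $\deg\ge1/2$ and $\operatorname{var}Z\ge1/C$. For every sufficiently large $C$ there is $K$ such that the exponent $1/2$ is attainable when $\kappa\ge K$ and is not attainable when $\kappa\le1/17$.*

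## 5 Discussion

For the analytic regressions studied here, the condition $\lambda_n\gg n^{1/2}$ belongs to the plug-in method. The statistical requirement is at most logarithmic, and for common scores it is exactly of that order.

Several questions remain. The constant in Theorem 3.2 is not optimized, and the procedure needs valid boxes and tuning constants. The exact constant is established only for the degree covariate, with known sparsity, in the worst case over $C$. The boundary case is not decided. Covariates that involve cycles, such as local transitivity, lie outside (1). All guarantees are asymptotic, and we have not examined the estimators numerically.

# Supplementary Material

Supplement S1 proves the results of Section 3, and Supplement S2 proves those of Section 4. We write $\lambda$ and $\rho$ for $\lambda_n$ and $\rho_n$, and take $n$ large throughout.

## S1 Proofs for Section 3

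### S1.1 Lemmas for the Bias Correction

In both lemmas the vectors may be complex.

**Lemma S1 (Deterministic Bound).** *Let $p$ be a polynomial on $\mathbb C^d$ of total degree at most $Q$, bounded by $G$ on the $r$-neighborhood of $m=\sum_ku_k$. Put $x=ed^2r^{-2}\sum_k|u_k|_1^2$. If $Qx\le1/4$, then $|p^\circ(u_1,\dots,u_D)-p(m)|\le6Gx$.*

*Proof.* On polynomials, $e^{-m\cdot\nabla}$ is translation by $-m$. Hence $p^\circ=[F(\nabla)p](m)$, where
$$F(t)=\prod_k(1+u_k\cdot t)e^{-u_k\cdot t}=\sum_\alpha F_\alpha t^\alpha .$$
The constant term is one and the linear terms vanish.

Put $\sigma^2=\sum_k|u_k|_1^2$. For complex $z$ we have $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$. Thus $|F|\le e^{R^2\sigma^2/2}$ on the polydisc of radius $R$. For $|\alpha|=j$, Cauchy's estimate with $R^2=j/\sigma^2$ gives $|F_\alpha|\le(e\sigma^2/j)^{j/2}$.

Cauchy's estimate also gives $|\partial^\alpha p(m)|\le Gj^jr^{-j}$. There are at most $d^j$ multi-indices of order $j$, so
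$$|p^\circ-p(m)|\le G\sum_{j=2}^Q(jx)^{j/2}\le Gx\sum_{j\ge2}j\,2^{2-j}=6Gx.\qquad\square$$

**Lemma S2 (One Layer).** *Let a graph have independent edges $A_{ij}$ with means $\pi_{ij}\le K'\mu/n$. Let $u_1,\dots,u_n$ be fixed vectors with $\|u\|\le K'/\mu$, and put $\bar m_i=\sum_j\pi_{ij}u_j$. Let $p_i$ have total degree at most $Q$ and be bounded by $G_i$ on the $3r$-neighborhood of $\bar m_i$. Put $\hat h_i=p_i^\circ(u_j:A_{ij}=1)$.*

*There is $K=K(K',d,r)$ such that, if $KQ\le\mu\le n^{1/3}$, then for all scalars $c_i$,*
$$|E\hat h_i-p_i(\bar m_i)|\le\frac{KG_i}n,\qquad \operatorname{var}\sum_ic_i\hat h_i\le\frac K\mu\sum_i|c_i|^2G_i^2 .$$

*Proof.* Write $1+A_{ij}u_j\cdot\nabla=(1+\pi_{ij}u_j\cdot\nabla)+(A_{ij}-\pi_{ij})u_j\cdot\nabla$ and expand the product. This gives
$$\hat h_i=\sum_{|S|\le Q}\gamma_{i,S}\prod_{j\in S}(A_{ij}-\pi_{ij}),\qquad \gamma_{i,S}=\Big[\prod_{j\in S}(u_j\cdot\nabla)\,p_i\Big]^\circ(\pi_{ij}u_j:j\notin S).$$
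We have $\sum_j\pi_{ij}^2|u_j|_1^2\le K/n$. Lemma S1 applied to $\gamma_{i,\emptyset}=E\hat h_i$ gives the first claim.

Let $|S|=k$. The polynomial in brackets is bounded by $G_ik!\,r^{-k}\prod_{j\in S}|u_j|_1$ on the $2r$-neighborhood of $\bar m_i$. By Cauchy–Schwarz, $\sum_{j\notin S}\pi_{ij}u_j$ is within $(KQ/n)^{1/2}<r$ of $\bar m_i$. Lemma S1 therefore gives
$$|\gamma_{i,S}|\le2G_ik!\,r^{-k}\prod_{j\in S}|u_j|_1 .$$

Put $v_i=r^{-2}\sum_j\pi_{ij}|u_j|_1^2\le K/\mu$. We may assume $Qv_i\le1/2$. The monomials in the expansion are orthogonal, so
$$\operatorname{var}\hat h_i\le4G_i^2\sum_{k=1}^Q(k!)^2\frac{v_i^k}{k!}\le8G_i^2v_i .$$
Each nonconstant monomial occurs in at most two of the $\hat h_i$. Hence $\operatorname{var}\sum_ic_i\hat h_i\le2\sum_i|c_i|^2\operatorname{var}\hat h_i$. $\square$

### S1.2 Proof of Theorem 3.1

Write $G_i=G(V_i)$, $\mu=\lambda/L$ and $\epsilon_n=(n\lambda)^{-1/2}$.

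*Approximation.* A function that is holomorphic and bounded by $G$ in a Bernstein ellipse with parameter $\varrho>1$ has $k$th Chebyshev coefficient at most $2G\varrho^{-k}$ (Trefethen, 2013, Theorem 8.1). Apply this in each variable and sum the tail on smaller ellipses. We obtain $r_0>0$ such that, on the $5r_0$-neighborhood of $\mathcal B_\ell\times\Theta$,
$$|p_{\ell,i}-\phi_\ell(V_i,\cdot,\cdot)|\le KG_ie^{-cq}\le KG_i/n$$
when $K_0$ is large. On this set $\phi_\ell(V_i,\cdot,\cdot)$ is $KG_i$-Lipschitz.

By induction in (2), the aggregates are $K$-Lipschitz in $(\beta,s)$ near $\Theta\times\{1\}$. Choose $c$ so that they stay within $r_0$ of their boxes on the complex $2c$-neighborhood of this set. Let $\mathcal N_\ell$ be its neighborhood of radius $\{2-\ell/(L+1)\}c$. All quantities below are holomorphic in $(\beta,s)$ on $\mathcal N_0$.

*Induction claim.* Uniformly on $\mathcal N_\ell$, for $B=W$ and for $B=\mathbf{11}^{\mathsf T}$,
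$$\|\hat h_\ell-h_\ell\|=O_P(\lambda^{-1/2}),\qquad \|B(\hat h_\ell-h_\ell)/n\|=O_P(\epsilon_n). \tag{3}$$
Here $h_\ell$ denotes the array in (2). The claim is trivial for $\ell=0$, and for $\ell=L$ it gives the theorem.

*Conditional aggregates.* Assume (3) at $\ell-1$ and condition on the first $\ell-1$ colors. The edges of color $\ell$ are then independent with means $\mu W'_{ij}/n$. Here $W'_{ij}=0$ on pairs already used, and otherwise
$$W'_{ij}=\frac{W_{ij}}{1-(\ell-1)\mu W_{ij}/n}.$$
The maximum degree is $O_P(\lambda)$. Bounding the operator norm by the largest row sum gives
$$\|W'-W\|_{\rm op}/n=O_P(\lambda/n)=O_P(\epsilon_n). \tag{4}$$

Put $\bar m_\ell=sW'\hat h_{\ell-1}/n$. By (3) and (4), uniformly on $\mathcal N_{\ell-1}$,
$$\|\bar m_\ell-m_\ell\|=O_P(\epsilon_n),\qquad \max_i|\bar m_{\ell,i}-m_{\ell,i}|\le n^{1/2}\|\bar m_\ell-m_\ell\|=O_P(\lambda^{-1/2}).$$
There is thus an event, determined by the earlier colors and of probability tending to one, on which Lemma S2 applies at every point of $\mathcal N_{\ell-1}$. We use it with $u_j=s\hat h_{\ell-1,j}/\mu$, radius $r_0$ and $Q=dq$. Its degree condition is $\lambda\ge K\log n$.

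*Bias and noise.* Write $\hat h_\ell-h_\ell=e+\varepsilon$, where $e$ is the conditional mean. By Lemma S2,
$$|e_i|\le KG_i\big(|\bar m_{\ell,i}-m_{\ell,i}|+n^{-1}\big).$$
Hence $\|e\|=O_P(\lambda^{-1/2})$. By Cauchy–Schwarz, $\|Be/n\|\le Kn^{-1}\sum_i|e_i|=O_P(\epsilon_n)$.

At each parameter value, Lemma S2 bounds the conditional expectations of $\|\varepsilon\|^2$ and $\|B\varepsilon/n\|^2$ by $K/\lambda$ and $K\epsilon_n^2$. By the mean value inequality for holomorphic functions, the supremum of either quantity over $\mathcal N_\ell$ is at most $K$ times its integral over $\mathcal N_{\ell-1}$. Fubini's theorem and Markov's inequality now give (3). $\square$

### S1.3 Proof of Theorem 3.2

With probability tending to one, the thinning index takes one of at most three deterministic values. For each such value the retained graph satisfies Assumption 1. It therefore suffices to treat $K\log n\le\lambda\le n^{1/3}$.

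*The noiseless aggregates.* For square-integrable $x(\tau)$, define
$$(\mathcal Rx)_i=n^{-1}\sum_jW_{ij}x(\tau_j)-(\mathcal Wx)(\xi_i).$$
A variance calculation gives $\|\mathcal Rx\|=O_P(n^{-1/2})$. Also $\max_i|(\mathcal Rx)_i|=o_P(1)$, by truncating $x$ at $n^{1/3}$ and applying Hoeffding's inequality given $\xi_i$.

At $s=1$, put $\Delta_{\ell,i}=m_{\ell,i}-m_\ell(\xi_i)$. Then
$$\Delta_{\ell,i}=(\mathcal Rh_{\ell-1})_i+n^{-1}\sum_jW_{ij}\{h_{\ell-1,j}-h_{\ell-1}(\tau_j)\}. \tag{5}$$
The last term vanishes for $\ell=1$ and is otherwise at most $K\|G\|\,\|\Delta_{\ell-1}\|$. By induction, $\|\Delta_\ell\|=O_P(n^{-1/2})$ and $\max_i|\Delta_{\ell,i}|=o_P(1)$.

The same argument applies with $sW$ and $s\mathcal W$. Lipschitz continuity and a finite net make the convergence of the maximum uniform on a complex neighborhood of $\Theta\times\{1\}$. Thus the hypotheses of Theorem 3.1 hold with probability tending to one.

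Likewise, $\Psi_n$ converges uniformly to its population version. By Cauchy's estimates, so do its derivatives. The chain rule and the symmetry of $w$ show that the limiting derivatives in $\beta$ and $s$ at $(\beta^*,1)$ are $\Gamma$ and $b$.

*Linearization.* At $(\beta^*,1)$, put
$$S_\ell=n^{-1}\sum_ia_\ell(\xi_i)\{h_{\ell,i}-h_\ell(\tau_i)\}.$$
The functions $a_\ell$ are bounded. Taylor's theorem gives $S_\ell=n^{-1}\sum_i(a_\ell J_\ell)(\tau_i)\Delta_{\ell,i}$, up to an error of at most $K\|G\|\,\|\Delta_\ell\|\max_i|\Delta_{\ell,i}|=o_P(n^{-1/2})$.

Substitute (5). The first term gives a U-statistic with a square-integrable kernel that has mean zero given $\tau_i$. By Hoeffding's decomposition it equals
$$n^{-1}\sum_j\{(a_{\ell-1}h_{\ell-1})(\tau_j)-E(a_{\ell-1}h_{\ell-1})\}+O_P(n^{-1}).$$
In the second term, exchange the order of summation. The result is $S_{\ell-1}$ plus an error of at most $\|\mathcal R(a_\ell J_\ell)\|\,o_P(1)=o_P(n^{-1/2})$. Since $S_0=0$,
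$$\Psi_n(\beta^*,1)=n^{-1}\sum_i\Big\{\sum_{\ell=0}^L(a_\ell h_\ell)(\tau_i)-b\Big\}+o_P(n^{-1/2}).$$

The edge count satisfies $\hat s-1=-2n^{-1}\sum_i\{\deg(\xi_i)-1\}+o_P(n^{-1/2})$. Together with Theorem 3.1, this gives, uniformly in any shrinking neighborhood of $\beta^*$,
$$\widehat\Psi(\beta,\hat s)=n^{-1}\sum_i\chi(\tau_i)+\Gamma(\beta-\beta^*)+o_P(n^{-1/2}+|\beta-\beta^*|). \tag{6}$$

Assumption 3 makes $\Gamma$ invertible and, with uniform convergence, makes $\hat\beta$ consistent. At $\beta^*-\Gamma^{-1}n^{-1}\sum_i\chi(\tau_i)$, expression (6) is $o_P(n^{-1/2})$. It is therefore $o_P(n^{-1/2})$ at $\hat\beta$, which proves the expansion. All of these bounds use only the stated constants and the uniform integrability of $G^2$.

*The variance estimator.* We have $\|A/\hat\lambda_n\|_{\rm op}=O_P(1)$. For square-integrable $x$, a conditional variance calculation shows that $(A/\lambda-W/n)(x(\tau_i))_i$ has norm $O_P(\lambda^{-1/2})$. So if an array approximates $(x(\tau_i))_i$ in $\|\cdot\|$, its image under $A/\hat\lambda_n$ approximates $((\mathcal Wx)(\xi_i))_i$.

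Projection and truncation preserve this approximation. The maps $\phi_\ell$, their derivatives and multiplication by the truncated $a_\ell$ also preserve it, because $n^{-1}\sum_iG_i^2\min(|y_i|,1)^2=o_P(1)$ whenever $\|y\|=o_P(1)$. Forward and backward induction show that the estimates of $\Gamma$, $b$ and $(\chi(\tau_i))_i$ are consistent. $\square$

### S1.4 Proof of Theorem 3.3

Again assume $\lambda\le n^{1/3}$, and put $\mathsf W=W/n$. For a square-integrable kernel, the spectrum of $\mathsf W$ converges in $\ell_2$ to that of $\mathcal W$ (Koltchinskii and Giné, 2000, Theorem 3.1).

Fix $|\nu_{d+1}|<\nu'<\nu<|\nu_d|$. Let $\Lambda$ be the diagonal matrix of the leading $d$ eigenvalues of $\mathsf W$. Let $U$ hold their eigenvectors, scaled so that $U^{\mathsf T}U=nI$, and let $\Pi$ be the corresponding projection. With probability tending to one, these eigenvalues exceed $\nu+c$ in modulus and the others are at most $\nu'$. We condition on such a realization of $(\tau_i)$ in Step 1. The rows of $U=\mathsf WU\Lambda^{-1}$ are bounded.

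*Step 1: the power iteration.* If independent edge probabilities are at most $K\lambda/n$ and $\lambda\ge\log n$, the centered adjacency matrix has operator norm $O_P(\lambda^{1/2})$ (Lei and Rinaldo, 2015, Theorem 5.2). By the Davis–Kahan theorem, the span of $H_0$ then has a basis $B_0$ with $\Pi B_0=U$ and $\|B_0-U\|\le1$, with probability tending to one. Condition on this event.

Let $A^t$ be the graph used at step $t$, and $\mu_t$ its degree parameter. Thus $\mu_t=\lambda/(4T_1)$ for the first $T_1$ steps and $\mu_t=\lambda/(4T_2)$ afterwards. Write
$$A^tB_{t-1}/\mu_t=\mathsf WB_{t-1}+E_t,\qquad B_t=(\mathsf WB_{t-1}+E_t)(\Lambda+U^{\mathsf T}E_t/n)^{-1}.$$
Then $B_t$ spans the $t$th iterate and $\Pi B_t=U$.

Stop this process if the edges already used have maximum degree above $2C\lambda$, or if the displayed inverse fails to exist or has norm above $1/\nu$. Before stopping, the row-sum bound behind (4) and direct variance calculations give
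$$E(\|E_t\|^2\mid\text{past})\le\frac{K\|B_{t-1}\|^2}{\mu_t},\qquad E(\|\mathsf WE_t\|^2\mid\text{past})\le\frac{K\|B_{t-1}\|^2}{n\mu_t}.$$

Let $x_t$ and $y_t$ be the root mean squares of $\|B_t-U\|$ and $\|\mathsf W(B_t-U)\|$, both set to zero after stopping. With $\vartheta=\nu'/\nu<1$,
$$x_t\le\vartheta x_{t-1}+K(1+x_{t-1})\mu_t^{-1/2},\qquad y_t\le\vartheta y_{t-1}+K(1+x_{t-1})(n\mu_t)^{-1/2}.$$
If $\lambda/\log n$ is large enough, $x_t$ stays bounded. Since $\|\Pi E_t\|\le\|\mathsf WE_t\|/\nu$, the inverse causes stopping with probability $O(1/n)$ at each step. The degree bound fails with probability $o(1)$.

Take $K_1$ so large that $\vartheta^{T_1}\le1/n$. At $T=T_1+T_2$, the recursions give $x_T=o(1)$ and
$$y_T\le K\{n^{-1}+\vartheta^{T_2}n^{-1/2}+(n\mu_T)^{-1/2}\}=o(n^{-1/2}).$$
Consequently $H=B_TO_n$, where the singular values of $O_n$ tend to one, and
$$\|\mathsf WH-U\Lambda O_n\|=o_P(n^{-1/2}). \tag{7}$$

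*Step 2: the noiseless embedding.* Let $\Phi$ have rows $Z_i$ and columns $\Phi_k$, and put $\widetilde Z=\Pi\Phi$. Let $F_k$ be a continuous function that equals $1/(\nu_k-t)$ for $|t|\le\nu'$ and vanishes for $|t|\ge\nu$. Since $(\mathsf W-\nu_k)\Phi_k=\mathcal Re_k$,
$$\Pi\Phi_k=\Phi_k+F_k(\mathsf W)\mathcal Re_k .$$
In particular $\|\widetilde Z-\Phi\|=O_P(n^{-1/2})$, and the singular values of $U^{\mathsf T}\Phi/n$ tend to one.

Put $j_k=\partial_{z_k}\psi(V,Z,\beta^*)$ and $\tilde j_k=F_k(\mathcal W)j_k$. The array $F_k(\mathsf W)(j_k(\tau_i))_i$ differs from $(\tilde j_k(\tau_i))_i$ by $o_P(1)$ in norm. For polynomial $F_k$ this follows from the bound on $\mathcal R$, and the general case follows by uniform approximation.

Taylor's theorem, the symmetry of $F_k(\mathsf W)$ and Hoeffding's decomposition now give
$$\frac1n\sum_i\psi(V_i,\widetilde Z_i,\beta^*)=\frac1n\sum_i\Big\{\psi(V_i,Z_i,\beta^*)+\sum_{k=1}^d(\mathcal W\tilde j_k)(\xi_i)\,e_k(\xi_i)\Big\}+o_P(n^{-1/2}). \tag{8}$$
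The summands are centered because $\tilde j_k$ is orthogonal to $e_k$. If $w$ has rank $d$, then $\mathcal W\tilde j_k=0$.

*Step 3: the corrected score.* Condition on the first three parts and apply Theorem 3.1 to the fourth. Its noiseless aggregates are bounded because $\|H\|^2=d$. By (4) and (7), they equal $\widetilde ZM_n$ up to $o_P(n^{-1/2})$ in norm. Here $M_n$ absorbs $\hat s$, and its singular values lie between fixed positive constants with probability tending to one. Uniformly on $\Theta$,
$$\widehat\Psi(\beta,\hat s)=\operatorname{diag}(I,M_n^{\mathsf T})\,\frac1n\sum_i\psi\{V_i,\widetilde Z_i,(\beta_X,M_n\beta_H)\}+o_P(n^{-1/2}).$$
The population score has a negative definite derivative everywhere, so its root is unique. The argument after (6), together with (8), completes the proof. $\square$

## S2 Proofs for Section 4

### S2.1 The Upper Bound

Let $\mathcal L_k$ be the Laguerre polynomials and $\mathcal J_0$ the Bessel function of order zero. For $x,y\ge0$ we use the following classical facts (Szegő, 1975, Sections 5.1 and 7.21):
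$$\sum_k\mathcal L_k(x)\frac{y^k}{k!}=e^y\mathcal J_0(2\sqrt{xy}),\qquad |\mathcal L_k(x)|\le e^{x/2},\qquad \mathcal L_{k+1}(x)-\mathcal L_k(x)=-\frac x{k+1}\sum_{j=0}^k\mathcal L_j(x). \tag{9}$$

**Lemma S3 (Laguerre Correction).** *Fix $0<\eta<\eta'$, $C$ and $\kappa$. There are $R$ and $K$ with the following property. Let $f$ be holomorphic near the closure of $\mathcal D=\Omega_{\eta'}\cap\{|\zeta|<R\}$ and bounded by one on it, and let $|Y|\le1$. Then $E[Yf\{\deg(\xi)\}]$ has an estimator, linear in $f$, whose root mean squared error is at most $Kn^{-1/2}$ if $2\eta\sqrt\kappa>1/2$, and at most $Kn^{-2\eta\sqrt\kappa}\log^4n$ otherwise.*

*Proof.* Put $B=7C+2/\kappa$ and $R=\max(2B+2,\,2Ce^{1/\kappa})$. Split Cauchy's integral over $\partial\mathcal D$ into its parabolic and circular parts, so that $f=f_1+f_2$ on $[0,C]$. The function $f_1$ is holomorphic on $\Omega_{\eta'}$ and bounded by $K$ on the closure of $\Omega_\eta$. The function $f_2$ has a Taylor series $\sum_jc_jz^j$ with $|c_j|\le R^{-j}$.

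Let $D$ be Poisson with mean $\lambda z$, where $0\le z\le C$.

*The circular part.* With $(k)_j$ the falling factorial, put
$$g_2(k)=\sum_{j\le\lambda}c_j(k)_j\lambda^{-j}.$$
Since $E(D)_j=(\lambda z)^j$, we have $|Eg_2(D)-f_2(z)|\le2(C/R)^\lambda\le2/n$. For $k\le R\lambda/2$, both $|g_2(k)|$ and $\lambda|g_2(k+1)-g_2(k)|$ are at most $K$. For all $k$, $|g_2(k)|\le\sum_j\binom kj=2^k$.

*The parabolic part.* Put $F(u)=e^{-u\cdot u}f_1(u\cdot u)$ for $u\in\mathbb R^2$. For complex $u=x+iy$,
$$|u\cdot u|-\operatorname{Re}(u\cdot u)\le2|y|^2 .$$
So $F$ extends to $|y|\le\eta$, where $|F|\le Ke^{-|x|^2}$. Shifting the contour gives $F(u)=\int\widehat F(t)e^{it\cdot u}dt$ with $|\widehat F(t)|\le Ke^{-\eta|t|}$. Averaging over rotations of $u$ yields
$$f_1(z)=e^z\int_{\mathbb R^2}\widehat F(t)\,\mathcal J_0(|t|\sqrt z)\,dt .$$

Put $T=2\sqrt\kappa\log n$ and
$$g_1(k)=\Big(1+\frac1\lambda\Big)^k\int_{|t|\le T}\widehat F(t)\,\mathcal L_k\Big(\frac{|t|^2}{4(\lambda+1)}\Big)dt .$$
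By the first identity in (9), $Eg_1(D)$ is the formula for $f_1(z)$ with the integral restricted to $|t|\le T$. Since $|\mathcal J_0|\le1$, its bias is at most $KTe^{-\eta T}=KTn^{-2\eta\sqrt\kappa}$.

On this range $|t|^2/(8\lambda)\le|t|/(4\sqrt\kappa)$. Define
$$I_n=1+\int_{|t|\le T}(1+|t|^2)\exp\Big\{-\Big(\eta-\frac1{4\sqrt\kappa}\Big)|t|\Big\}dt .$$
The other two facts in (9) give
$$|g_1(k)|+\lambda|g_1(k+1)-g_1(k)|\le KI_ne^{k/\lambda}.$$
If $2\eta\sqrt\kappa>1/2$, then $I_n$ is bounded. Otherwise $I_n\le KT^4n^{1/2-2\eta\sqrt\kappa}$.

*The estimator.* Put $g(k)=(g_1+g_2)(\min\{k,\lceil B\lambda\rceil\})$ and $S=\sum_iY_ig(D_i)$, where $D_i$ is the degree of node $i$. We use $S/n$.

Capping the argument changes the Poisson expectation by at most
$$KI_nE(e^D;\,D>B\lambda)\le KI_ne^{(7C-B)\lambda}=KI_nn^{-2}.$$
Given $\tau_i$, the degree is binomial, within total variation distance $K\lambda^2/n$ of the Poisson law with mean $\lambda\deg(\xi_i)$. This adds a bias of at most $KI_n\lambda^2/n$.

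Generate the edges from independent uniform variables. Let the $k$th block consist of $\tau_k$ and the uniforms for the pairs $\{j,k\}$, $j<k$. The sum computed after deleting node $k$ does not depend on this block, and it differs from $S$ by at most $KI_n(1+D_k/\lambda)$. The Efron–Stein inequality gives $\operatorname{var}(S/n)\le KI_n^2/n$. Combining the bounds proves the lemma. $\square$

### S2.2 Lemmas for the Lower Bounds

Fix $C'>3$ and a bounded probability density $\pi_0$ on $[0,C']$ that has mean one and is bounded away from zero. Put
$$N=\lceil n/2+n^{2/3}\rceil,\qquad b_k(z)=\binom Nk(2\rho z)^k(1-2\rho z)^{N-k},\qquad p_k=\int b_k\pi_0 .$$
For a sequence $g$, let $|g|_p^2=\sum_kp_kg_k^2$. Define
$$\mathcal E_n(f)=\inf\Big\{\|f-h\|_{L^1[0,C']}+n^{-1/2}|g|_p:\ h(z)=c_0+c_1z+\sum_kg_kb_k(z)\Big\}.$$

**Lemma S4 (Duality).** *There is a function $\Delta$ on $[0,C']$ such that*
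$$|\Delta|\le1,\qquad \int\Delta=\int z\Delta=0,\qquad \sum_k\frac{(\int b_k\Delta)^2}{p_k}\le\frac1n,\qquad \int f\Delta=\mathcal E_n(f).$$

*Proof.* The map $\mathcal E_n$ is a seminorm on $L^1$. By the Hahn–Banach theorem, some linear functional is dominated by it and agrees with it at $f$. Since $\mathcal E_n\le\|\cdot\|_{L^1}$, this functional is integration against some $\Delta$ with $|\Delta|\le1$. It vanishes on affine functions. Finally, $|\sum_kg_k\int b_k\Delta|\le n^{-1/2}|g|_p$ for every $g$, which is the third property. $\square$

**Lemma S5 (Approximation Implies Analyticity).** *Let $f$ be continuous on $[0,\infty)$ and $0<a\le1/2$. If $\mathcal E_n(f)=O(n^{-a})$ for a given $C'$, then $f$ is real analytic on $(0,C'-2)$. If this holds for every $C'$, then $\varsigma(f)\ge a/(2\sqrt\kappa)$.*

*Proof.* Choose $h_n$ with $\|f-h_n\|_{L^1}\le Kn^{-a}$ and $|g|_p\le Kn^{1/2-a}$. Since $\int b_k\le Kp_k$, the triangle inequality shows that $|c_0|+|c_1|\le Kn^{1/2-a}$ as well.

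We first bound $h_n$ off the real axis. Let $0\le z\le C'-1$. For $z'\in[z,z+1/\lambda]$ we have $b_k(z')\ge b_k(z)/K$, so $b_k(z)\le K\lambda p_k$. Also $2\rho N=\lambda+o(1)$ and $N\rho^2\to0$. For complex $|\zeta|\le C'-1$ it follows that
$$|b_k(\zeta)|\le b_k(|\zeta|)\Big(\frac{|1-2\rho\zeta|}{1-2\rho|\zeta|}\Big)^N\le K\lambda p_k\,e^{\lambda(|\zeta|-\operatorname{Re}\zeta)} .$$
Since $\sum_kp_k|g_k|\le|g|_p$, we obtain, for $\omega=x+iy$ with $|\omega|^2\le C'-1$,
$$|h_n(\omega^2)|\le K\lambda\,n^{1/2-a+2\kappa y^2}. \tag{10}$$

Put $P_n(\omega)=\int_0^{\omega^2}h_n$, which is an even polynomial. Consider the rectangle $|x|\le x_0$, $0\le y\le y_0$, with $x_0^2+y_0^2\le C'-1$. On its base, $|P_{2n}-P_n|\le Kn^{-a}$. On the other three sides, (10) bounds this difference by $n^{1/2-a+2\kappa y_0^2+o(1)}$.

Let $\mathfrak h(\omega)$ be the harmonic measure of those three sides. The function $\log|P_{2n}-P_n|$ is subharmonic, so
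$$|P_{2n}(\omega)-P_n(\omega)|\le n^{-a+(1/2+2\kappa y_0^2)\mathfrak h(\omega)+o(1)}. \tag{11}$$
By evenness, the reflected bound holds below the real axis. Along $n=2^j$, the sequence $P_n$ therefore converges uniformly on any set where the exponent in (11) is uniformly negative. On the real axis its limit is $\int_0^{x^2}f$.

For the first claim, take $y_0=1$ and $x_0^2=C'-2$. The harmonic measure tends to zero at interior points of the base. So the limit is holomorphic near each such point, and differentiation shows that $f$ is analytic on $(0,C'-2)$.

For the second claim, take $y_0=1/(2\sqrt\kappa)$, so that $1/2+2\kappa y_0^2=1$. As $x_0\to\infty$, $\mathfrak h(\omega)$ converges locally uniformly to $y/y_0=2\sqrt\kappa\,y$. Given $x_1$ and $\eta<a/(2\sqrt\kappa)$, a large enough $C'$ thus gives a holomorphic extension to $|x|<x_1$, $|y|<\eta$.

These extensions agree by the identity theorem. They define an even holomorphic function on the strip, and hence a holomorphic function of $\omega^2$ on $\Omega_\eta$. Its derivative extends $f$. $\square$

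### S2.3 Proof of Theorem 4.1

For (a), apply Lemma S3 to a multiple of $f$, with $a/(2\sqrt\kappa)<\eta<\eta'<\varsigma(f)$.

For (b) and (c), assign each node to group I or group II with equal probability. A node in group I has a latent value $z$ with a density $\pi$ of mean one. Set $w=2z$ between this node and group II, and $w=0$ within groups. These types can be encoded by a uniform variable.

Then $\iint w=1$ and $w\le2C'$. The degree function equals $z$ in group I and one in group II, so $\theta=\frac12f(1)+\frac12\int f\pi$. Compare $\pi_0$ with $\pi_0+c\Delta$, where $\Delta$ comes from Lemma S4 and $c$ is a small constant. The two targets differ by $c\,\mathcal E_n(f)/2$.

Reveal the groups. With probability tending to one, group II has at most $N$ members, and padding it to size $N$ only adds information. The rows of the group I nodes are then independent, and their sums are sufficient. Each sum has law $(p_k)$ or $(p_k+c\int b_k\Delta)$.

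The chi-square divergence between these two laws is at most $c^2/n$. The total variation distance between the two experiments is therefore at most $\frac12(e^{c^2}-1)^{1/2}+o(1)<1/2$.

Suppose that $a$ is attainable with $C=2C'$. If the intervals of radius $Kn^{-a}$ about the two targets were disjoint, the total variation distance would be at least $1/2$. Hence $\mathcal E_n(f)=O(n^{-a})$. Lemma S5 now gives (b) and (c). $\square$

### S2.4 Proofs of Corollaries 4.2 and 4.3

*Proof of Corollary 4.2.* Put $f(z)=(1+e^{-\alpha-\gamma z})^{-1}$. Its poles are $\{(2k+1)i\pi-\alpha\}/\gamma$ for $k\in\mathbb Z$. Minimizing $|\zeta|-\operatorname{Re}\zeta$ over them gives
$$2\varsigma(f)^2=\frac{(\alpha^2+\pi^2)^{1/2}+\alpha\operatorname{sgn}\gamma}{|\gamma|},\qquad 2\varsigma(f)\sqrt\kappa=\tfrac12(\kappa/\kappa^*)^{1/2}.$$

(a) Choose $\eta<\eta'$ as in the proof of Theorem 4.1(a). For small $\delta$, the poles stay outside the closure of $\Omega_{\eta'}$ for all complex $\beta$ within $2\delta$ of $\beta_0$. Estimate each term of the logistic score by Lemma S3.

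The estimate is holomorphic in $\beta$, because the construction is linear in the function. The mean value inequality therefore makes its error bound uniform over $|\beta-\beta_0|\le\delta$. On this real ball, the bounds on $Z$ and $\operatorname{var}Z$ give $|\Psi(\beta)|\ge|\beta-\beta^*|/K$. Minimizing the norm of the estimated score attains $a$.

(b) By Lemma S5, choose $C'$ with $\limsup n^a\mathcal E_n(f)=\infty$. Use the two-group model with $\pi_0$, and let $Y$ follow the logistic model with coefficient $\beta_0$. In group I, add $c\Delta(z)$ to the joint density of $(z,Y)$ at $Y=0$. That density is bounded below, so the total variation bound of Section S2.3 holds for small $c$.

The perturbed score at $\beta_0$ is $-\frac c2\int(1,z)f\Delta$. It is $O(c)$, so by strong concavity of the likelihood the new root lies within $\delta$ of $\beta_0$ when $c$ is small. Both laws then belong to $\mathcal P(C,\delta)$, for a $C$ that does not depend on $\delta$.

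The score is Lipschitz, so the two roots are at least $c\,\mathcal E_n(f)/K$ apart. This rules out the exponent $a$.

(c) Under the logistic model, $\beta^*$ also solves
$$E\big[(1,Z)\{Ye^{-\beta_1-\beta_2Z}-(1-Y)\}\big]=0 .$$
The derivative of this equation is uniformly negative definite on the parameter ball. Its terms are entire in $Z$, so the proof of (a) applies with any $\eta$. $\square$

*Proof of Corollary 4.3.* Sufficiency follows from the uniform expansion in Theorem 3.2, with $L=1$ and $h_0=(X,1)$.

For necessity, use groups I, II and III with probabilities $1/4$, $1/2$ and $1/4$. Set $w=2z$ between I and II, $w=4$ between I and III, and $w=0$ elsewhere. Let $Y$ indicate group I and $X$ indicate group III.

Then $\iint w=1$, and the degrees in the three groups are $1+z$, $1/2$ and $1$. The covariate $Z$ equals $f(z)=1/(1+z)$ in group I and zero elsewhere. Its variance is bounded below, and the slope under $\pi_0$ is positive.

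Replace $\pi_0$ by $\pi_0+c\Delta$. The total variation bound is unchanged, and $EZ$ moves by $c\,\mathcal E_n(f)/4$. The normal equation $1/4=\beta_1^*+\beta_2^*EZ$ holds under both laws, so the coefficient vector moves by at least $c\,\mathcal E_n(f)/K$.

Here $\varsigma(f)=1$. At $\kappa=1/17$, Lemma S5 therefore gives a $C'$ for which $n^{1/2}\mathcal E_n(f)$ is unbounded. This rules out the exponent $1/2$ for all large $C$. Smaller values of $\kappa$ follow by edge deletion. $\square$
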